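# Exact Oracle Inequalities for Pseudo-Label Validation: One Imputer versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-label validation ranks predictors on an unlabeled target sample by comparing them with an imputation model. Under a generalized linear model loss, the known guarantee multiplies the oracle risk by $1+\epsilon$, depends on the condition number of the loss, and pays a perturbation of order $\eta^4/\epsilon$, where $\eta$ is the imputer's pointwise error. We determine the optimal form of this guarantee. Under weaker assumptions, we construct an aggregate with leading constant one, no condition number, and a perturbation of order $\eta^6$. No method that sees a single imputer can improve this order. With two independent imputers, the perturbation vanishes as soon as $\eta$ is below a constant, and the remaining overhead is again optimal. If the output must be one of the candidates, a modified validation loss removes the perturbation for $\epsilon\gtrsim\eta$, and this range cannot be enlarged with one imputer.

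## 1. Introduction

Under covariate shift, the predictor that performs best on source data may be a poor choice for the target, where no labels are available for validation. One remedy is to fit an imputation model on held-out source data and let its predictions stand in for the target labels. Wang (2026) analyzed this approach for the square loss. Weill & Wang (2026a; 2026b) extended it to generalized linear models (GLMs).

The central result of Weill & Wang (2026a), their Theorem 4.1, concerns $m$ candidates and $n$ target points. The imputer has bias vector $B$, sub-exponential noise level $\tilde\sigma$ and pointwise error $\eta$. The curvature of the loss lies in $[k,K]$ and is $L$-Lipschitz on a bounded range. With probability $1-\delta$, the excess risk of the selected candidate is at most

$$
(1+\epsilon)\mathcal R_*+C\Big(1+\frac1\epsilon\Big)\Big\{\frac{K^2}{k}\cdot\frac{\|B\|_2^2+\tilde\sigma^2\log^2(m/\delta)}{n}+\frac{KL^2}{k^2}\,\eta^4\Big\},\tag{1.1}
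$$

where $\mathcal R_*$ is the smallest excess risk among the candidates. The last term comes from the nonlinear link. It does not decrease with $n$, and an overhead of order $1/N$ requires $\eta\lesssim N^{-1/4}$. Moreover, $K/k$ is exponential in the signal size for logistic and Poisson models. Their Remark D.1 leaves open whether self-concordance can remove this factor.

We remove both $\epsilon$ and the condition number, and we find the exact order of the perturbation: $\eta^6$ with one imputer and zero with two. The requirement $\eta\lesssim N^{-1/4}$ thus becomes $\eta\lesssim N^{-1/6}$ with one imputer and $\eta\le c$ with two. The second imputer can be obtained by splitting the imputation fold in half. Our procedure needs no knowledge of the bias, the noise level, $\eta$ or $\delta$.

Leading constant one is classical for aggregation with genuine labels, and it cannot be reached at the optimal rate by returning a candidate (Juditsky et al., 2008). The closest result is that of Rigollet (2012) for GLMs. It uses independent labels with the correct mean, and its remainder involves the condition number. Our pilot step adapts the star and midpoint estimators (Audibert, 2008; Kanade et al., 2022), and our curvature condition is that of Bach (2010). Reversed divergences have been used for learning from weak teachers (Yao et al., 2025), and replicates for shrinkage under unknown noise (Ignatiadis et al., 2023). The new ingredient is a shrinkage step whose gain pays for the error caused by the link.

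## 2. Problem setup

### 2.1. Self-concordant generalized linear models

Let $a$ be the log-partition function and $f^*$ the true signal, so that $\mathbb E[y\mid x]=a'(f^*(x))$. Write $P_n$ for the average over the target points $x_1,\dots,x_n$. The in-sample excess risk is

$$
\mathcal R(f)=P_nD(f,f^*),\qquad D(s,t)=a(s)-a(t)-a'(t)(s-t).
$$

Throughout, $a\in C^2(\mathbb R)$, $a''>0$, and **$\log a''$ is $\gamma$-Lipschitz** for a known $\gamma>0$. Logistic and Poisson models have $\gamma=1$, and least squares admits every $\gamma>0$. Let $W=a''(f^*)$ and $\bar W=P_nW$.

Replacing $a$ by $a(\cdot/\gamma)$ and each predictor $f$ by $\gamma f$ preserves all risks and makes $\gamma=1$. We state the procedures and proofs in this normalization.

### 2.2. Selection and aggregation

We are given candidates $f_1,\dots,f_m$, with $m\ge2$, an imputer $z=\tilde f$, and possibly a second imputer $z'=\tilde f'$. As in (1.1), the candidates and target points are deterministic. Set $\mathcal R_*=\min_j\mathcal R(f_j)$. A *selector* returns a candidate, while an *aggregate* may return any predictor.

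## 3. Reversed Surrogate Loss and Shrinkage

The plug-in rule behind (1.1) minimizes $P_nD(f_j,z)$. This criterion involves $a'(z)$, which is biased even when $z$ is not. In contrast, differences of the reversed loss $D(z,f_j)$ are affine in $z$ (cf. Banerjee et al., 2005). For selection, we reverse the loss wherever the candidate is close to the imputer:

$$
\check j\in\arg\min_j P_n\ell_\tau(f_j,z),\qquad
\ell_\tau(f,z)=\begin{cases}D(z,f),&|f-z|\le\tau,\\ D(f,z),&|f-z|>\tau.\end{cases}\tag{3.1}
$$

The reversed loss targets a slightly different risk, and Algorithm 1 corrects for this. Below, $\rho$ is a small universal constant, $\|v\|_z^2=P_n[a''(z)v^2]$, and $\Lambda(h)=P_nD(z,h)$. Ties go to the smallest index.

**Algorithm 1 (Pseudo-label aggregation).**

**Step 1 (Localization).** Let $A_j=\{x:|f_j(x)-z(x)|>\rho\}$. Let $\bar f_j$ equal $z$ on $A_j$ and $f_j$ elsewhere. Set $\pi_j=\rho^2P_n[a''(z)\mathbf 1_{A_j}]$.

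**Step 2 (Pilot).** Set $g=(\bar f_{\hat j}+\bar f_{\hat l})/2$, where

$$
\hat j\in\arg\min_j\Big\{\Lambda(\bar f_j)+\frac{\pi_j}4\Big\},\qquad
\hat l\in\arg\min_l\Big\{\Lambda\Big(\frac{\bar f_{\hat j}+\bar f_l}2\Big)+\frac{\pi_l}8+\frac{\|\bar f_l-\bar f_{\hat j}\|_z^2}{20}\Big\}.
$$

**Step 3 (Scores).** Let $u_0=0$ and $u_r=\min\{|g-f_r|,2\rho\}$ for $r\in[m]$. Define

$$
S_r(t)=P_n\big[a''(g)(u_r-t)_+(z-g)(z'-g)\big]-\tfrac1{40}\|u_r\|_z^2,\qquad 0\le r\le m.
$$

With two imputers, set $\hat t=0$. With one, put $z'=z$ and let $\hat t\in[0,2\rho]$ solve $\max_rS_r(t)=t^3P_n[a''(z)]$.

**Step 4 (Shrinkage).** Take $\hat r\in\arg\max_rS_r(\hat t)$ and output

$$\hat f=g+\max\{u_{\hat r},\hat t\}\,(z-g).$$

The equation in Step 3 has a unique solution, because its left side is continuous, nonincreasing, nonnegative and zero at $2\rho$. The output is defined at every $x$, and it is pointwise a convex combination of two candidates and $z$. Apart from this scalar equation, the cost is $O(mn)$.

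Informally, reversing the loss distorts the comparison of $g$ with $f_r$ by at most about $\frac12P_n[Wu_r(f^*-g)^2]$. Moving a fraction $u_r$ of the way toward the imputer gains twice that amount. The product $(z-g)(z'-g)$ reveals when this gain is available.

## 4. Generic oracle inequalities under the GLM loss

Fix $\delta\in(0,1)$, and identify functions with their vectors of values on the target points. For a random vector $X$, let $\|X\|_{\psi_1}=\sup_{\|v\|_2=1}\sup_{\beta\ge1}\beta^{-1}(\mathbb E|v^\top X|^\beta)^{1/\beta}$.

**Assumption 4.1.**

1. *We have $z=f^*+B+\varepsilon$ with $\|W^{1/2}\varepsilon\|_{\psi_1}\le\sigma$. On an event of probability at least $1-\delta/2$, $\|W^{1/2}B\|_2\le b$ and $\max_i|z(x_i)-f^*(x_i)|\le\eta$, where $\eta>0$.*
2. *If there is a second imputer, then $z'=f^*+B'+\varepsilon'$, where $\varepsilon'$ is independent of $z$ and $\|W^{1/2}\varepsilon'\|_{\psi_1}\le\sigma$. On the same event, $\|W^{1/2}B'\|_2\le b$.*

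The noise laws are unknown, and errors may be dependent across target points. The signal and the candidates need not be bounded, and the second imputer needs no pointwise guarantee. Define

$$\Delta=\frac{b^2+\sigma^2\log^2(m/\delta)}n.$$

**Theorem 4.1 (Exact oracle inequalities).** *There are universal constants $\rho,C>0$ such that, under Assumption 4.1, Algorithm 1 satisfies the following with probability at least $1-\delta$.*

*(a) With one imputer and $\gamma\eta\le1$,*
$$\mathcal R(\hat f)\le\mathcal R_*+C\Delta+C\bar W\gamma^4\eta^6.$$

*(b) With two imputers and $\gamma\eta\le\rho^2$,*
$$\mathcal R(\hat f)\le\mathcal R_*+C\Delta.$$

Appendices B and C contain the proof.

Part (a) applies whenever the hypotheses of (1.1) hold. Those hypotheses include $\eta<k/L$, and they control $a''$ on an interval that contains the values of $f^*$ and, on the good event, those of $z$. Clip the candidates to this interval, which only lowers their risks, and extend $a''$ by constants outside it. We can then take $\gamma=L/k$, and the overhead in (a) is at most a constant times

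$$
K\,\frac{\|B\|_2^2+\tilde\sigma^2\log^2(m/\delta)}n+\Big(\frac{L\eta}k\Big)^2\frac{KL^2}{k^2}\eta^4 .
$$

Besides removing $\epsilon$, this improves the two terms of (1.1) by the factors $k/K$ and $(L\eta/k)^2$.

**Theorem 4.2 (Selection).** *There are universal constants $c,C>0$ with the following property. Let $\epsilon\in(0,1]$, let Assumption 4.1 hold with one imputer and $\gamma\eta\le c\epsilon$, and run (3.1) with $\tau=2c\epsilon$. With probability at least $1-\delta$,*
$$\mathcal R(f_{\check j})\le(1+\epsilon)\mathcal R_*+C\Delta/\epsilon.$$

**Theorem 4.3 (Optimality).** *Consider the logistic or Poisson loss and any, possibly randomized, rule. For universal constants $c,C>0$, there are instances of Assumption 4.1 with $0\le f^*\le2$ as follows.*

*(a) Given $m,b,\sigma,\eta$ and $\delta\le1/4$, for all large $n$ there is an instance with two imputers on which $\mathcal R(\hat f)\ge\mathcal R_*+c\Delta$ with probability greater than $\delta$.*

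*(b) For $\eta\le c$ and every even $n$, there is an instance with one imputer, $m=2$, $b=0$ and $\sigma\le C\eta$ on which $\mathcal R(\hat f)\ge\mathcal R_*+c\eta^6$ with probability at least $1/2$.*

*(c) For a selector, the lower bound in (b) can be raised to $(1+c\eta)\mathcal R_*+c\eta^3$. For the plug-in rule, there is also such an instance with $\mathcal R_*=0$ and $\mathcal R(\hat f)\ge c\eta^4$ surely.*

*(d) For every $n$, there is an instance with two imputers, $m=2$, $b=0$ and $\sigma,\eta\le C$ on which $\mathcal R(\hat f)\ge\mathcal R_*+c$ with probability at least $c$.*

These two theorems are proved in Appendices D and E. In (b)–(d), $\Delta\to0$ as $n\to\infty$. Parts (a) and (b) therefore show that every term of Theorem 4.1 is necessary. Part (c) shows that Theorem 4.2 needs $\epsilon\gtrsim\eta$, and that no sharper analysis of the plug-in rule can remove $\eta^4$. Part (d) shows that Theorem 4.1(b) needs some constant upper bound on $\eta$.

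## 5. Examples of application

### 5.1. Logistic regression with many strata

Suppose that $|f^*|\le1$ and that $f^*$ is constant on each of $p$ strata. Each stratum has $n/p$ target points, and $M=N/p$ labels in each of two source folds. Assume $M\ge C\log(N/\delta)$ with $C$ large. If a stratum has $S$ successes in a fold, impute $H_S-H_{M-S}$, where $H_i$ is the $i$th harmonic number.

Let $\mu$ be the success probability. From $H_S=\int_0^1(1-x^S)/(1-x)\,dx$, the imputed value has mean

$$\sum_{i=1}^M\frac{\mu^i-(1-\mu)^i}{i}=\log\frac\mu{1-\mu}+O(e^{-cM}).$$

Its error is $O(|S/M-\mu|+1/M)$ when $|S/M-\mu|\le1/8$, and $O(\log M)$ always. Hoeffding's inequality and independence across strata give $b^2,\sigma^2=O(n/N)$ and $\eta=O(\sqrt{\log(4p/\delta)/M})$.

For arbitrary candidates, Theorem 4.1(b) thus gives an overhead $O(\log^2(m/\delta)/N)$ for all $p\le cN/\log(N/\delta)$. The perturbation in (1.1) is of order at least $(p/N)^2$, which exceeds $1/N$ once $p\gg\sqrt N$.

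### 5.2. Population risk

The leading constant remains one out of sample. Write $\mathcal R_{\mathcal Q}(f)=\mathbb E_{\mathcal Q}D(f,f^*)$.

**Corollary 5.1.** *Let the target points be i.i.d. from $\mathcal Q$ and independent of the imputers, and let $a''(f^*)\le K$. Suppose that the hypotheses of Theorem 4.1(b) hold conditionally on these points, with $|z-f^*|\le\eta$ at every $x$ on the event of Assumption 4.1. Then, with probability at least $1-2\delta$,*
$$\mathcal R_{\mathcal Q}(\hat f)\le\min_j\mathcal R_{\mathcal Q}(f_j)+C\Delta+\frac{CK\log(m/\delta)}{\gamma^2n}.$$

The proof is in Appendix C.2.

## 6. Conclusion

For logistic and Poisson losses, matching the best candidate with pseudo-labels costs $\Delta+\eta^6$ with one imputer and $\Delta$ with two. Since the imputers are treated as black boxes, any bias caused by their own fitting remains in $\Delta$. In particular, we do not claim a faster rate for the ridge estimators of Weill & Wang (2026a, Theorem B.1). The universal constants are not optimized, and choosing them for practical use would require experiments.

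# Appendices

**Notations.** We take $\gamma=1$ and write $\theta=f^*$, $\xi=z-\theta$ and $\xi'=z'-\theta$. Let $\langle u,v\rangle=P_n[Wuv]$, with norm $\|\cdot\|$, and set $0/0=0$. The symbol $O(x)$ denotes a quantity whose absolute value is at most a universal constant times $x$. **These constants never depend on $\rho$**, which is fixed last and sufficiently small.

## A. Preliminaries

### A.1. Geometry of the loss

The Lipschitz condition gives $a''(s)\le e^{|s-t|}a''(t)$. For all real $s,t,v$,

$$D(s,t)=D(s,v)+D(v,t)+(a'(v)-a'(t))(s-v),\tag{A.1}$$

$$|a'(s)-a'(t)-a''(t)(s-t)|\le\tfrac12e^{|s-t|}a''(t)(s-t)^2,\tag{A.2}$$

$$D(s,t)\ge\tfrac13a''(t)\min\{(s-t)^2,|s-t|\}.\tag{A.3}$$

The first is an algebraic identity. The second follows by integrating $|a''(t+x)-a''(t)|\le a''(t)|x|e^{|x|}$. For the third, integrate the lower bound on $a''$ twice and use $e^{-x}+x-1\ge\min\{x^2,x\}/3$ for $x\ge0$. We also use Taylor's formula: $D(s,t)=\frac12a''(v)(s-t)^2$ for some $v$ between $s$ and $t$.

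### A.2. Concentration

Let $\beta=\log(6m^3/\delta)\ge2$ and $\omega=(b+3\beta\sigma)/\sqrt n$, so that $\omega^2=O(\Delta)$. Define $Z(v)=|\langle\xi,v\rangle|/\|v\|$.

**Lemma A.1.** *Let $\nu$ be a nonrandom, finitely supported probability measure on $\mathbb R^n$. On the event of Assumption 4.1, and outside a set of probability at most $e^{-\beta}$, we have $\int Z^2d\nu\le\omega^2$.*

*Proof.* Each variable $\langle\varepsilon,v\rangle/\|v\|$ has $L^\beta$ norm at most $\beta\sigma/\sqrt n$. By Jensen's inequality, so does the root mean square of these variables under $\nu$. By Markov's inequality, this root mean square exceeds $3\beta\sigma/\sqrt n$ with probability at most $e^{-\beta}$. The bias adds at most $b/\sqrt n$. ∎

## B. Key intermediate results

Assume $\eta\le\rho^2$ and work on the event of Assumption 4.1. The functions $\bar f_j$, $g$ and $\hat f$ lie within $\rho$ of $z$, hence within $2\rho$ of $\theta$. On this range $a''=(1+O(\rho))W$. Define

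$$
d=\theta-g,\qquad N(w)=P_n[Wwd^2],\qquad q=\pi_{\hat j}+\pi_{\hat l},\qquad E=\rho q+\omega^2/\rho,
$$

$$
U_r=\|u_r\|_z^2,\qquad T_r=\|g-\bar f_r\|_z^2+4\pi_r,\qquad \bar{\mathcal R}_r=\mathcal R(\bar f_r)+\tfrac25\pi_r .
$$

For $r\in[m]$, we have $u_r=|g-\bar f_r|$ off $A_r$, and $u_r\le2\rho$ everywhere. Hence $U_r\le T_r$.

**Lemma B.1 (Localization pays for its penalty).** *Wherever $|\xi|\le\rho^2$,*
$$D(\bar f_r,\theta)+\tfrac25\rho^2a''(z)\mathbf 1_{A_r}\le D(f_r,\theta).$$
*In particular, $\bar{\mathcal R}_r\le\mathcal R(f_r)$.*

*Proof.* Equality holds off $A_r$. On $A_r$, we have $|f_r-\theta|\ge\rho-\rho^2$. Since $D(\cdot,\theta)$ increases away from $\theta$, it follows that $D(f_r,\theta)\ge(\frac12-O(\rho))W\rho^2$. On the same set, $D(\bar f_r,\theta)=D(z,\theta)\le W\rho^4$. ∎

**Lemma B.2 (Noise).** *With probability at least $1-\delta$, the event of Assumption 4.1 holds together with the following. For all $r\in[m]$,*

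$$P_n[\xi\,(a'(g)-a'(\bar f_r))]=O(\rho T_r+E).\tag{B.1}$$

*For all $0\le r\le m$, $t\in[0,2\rho]$ and $w\in\{(u_r-t)_+,\ \max(u_r,t)\}$,*

$$P_n[a''(g)\,w\,d\,\xi]=O(\rho N(w)+E).\tag{B.2}$$

*With two imputers, for all $0\le r\le m$,*

$$P_n[a''(g)\,u_r(z-g)\,\xi']=O(\rho U_r+E).\tag{B.3}$$

*Proof.* The localized candidates depend on $z$, so we compare them with deterministic vectors. Let $f_j^\circ$ equal $f_j$ where $|f_j-\theta|\le2\rho$, and $\theta$ elsewhere. Then $f_j^\circ=\bar f_j$ off $A_j$. For each pair $(j,l)$, put

$$g^\circ=(f_j^\circ+f_l^\circ)/2,\qquad d^\circ=\theta-g^\circ,\qquad u_r^\circ=\min\{|g^\circ-f_r|,2\rho\},\qquad u_0^\circ=0.$$

We apply Lemma A.1 for all index values and then take $(j,l)=(\hat j,\hat l)$. Let $A=A_{\hat j}\cup A_{\hat l}$, so that $\rho^2P_n[W\mathbf 1_A]=O(q)$. We repeatedly use $\omega\sqrt x\le\rho x+\omega^2/\rho$.

*Proof of (B.1).* Take $\nu$ to be the point mass at $v=(a'(g^\circ)-a'(f_r^\circ))/W$. Off $A\cup A_r$, this vector equals $(a'(g)-a'(\bar f_r))/W$. Both vectors are $O(\rho)$ everywhere. Hence $\|v\|^2=O(T_r+q)$. Since $|\xi|\le\rho^2$, the left side of (B.1) equals $\langle\xi,v\rangle+O(\rho(\pi_r+q))$. Now use $|\langle\xi,v\rangle|\le\omega\|v\|$.

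*Proof of (B.2).* Take $\nu$ to be the law of

$$v_s=a''(g^\circ)\,d^\circ\,\mathbf 1\{u_r^\circ>s\}/W,\qquad s\sim\mathcal U[-1,1].$$

Let $w^\circ$ be $w$ with $u_r^\circ$ in place of $u_r$. Then $w^\circ=\int_I\mathbf 1\{u_r^\circ>s\}\,ds$, where $I=[t,1]$ for the first form of $w$ and $I=[-t,0)\cup[t,1]$ for the second. By Cauchy–Schwarz, simultaneously for all $t$,

$$
|P_n[a''(g^\circ)w^\circ d^\circ\xi]|\le\int_IZ(v_s)\|v_s\|\,ds
\le\sqrt2\,\omega\Big(\int_I\|v_s\|^2ds\Big)^{1/2}
=O\Big(\omega\sqrt{P_n[Ww^\circ(d^\circ)^2]}\Big).
$$

Off $A$, we have $(g^\circ,d^\circ,w^\circ)=(g,d,w)$. Everywhere, $w,w^\circ,|d|,|d^\circ|\le2\rho$. Thus $P_n[Ww^\circ(d^\circ)^2]\le N(w)+O(\rho q)$, and the left side of (B.2) differs from $P_n[a''(g^\circ)w^\circ d^\circ\xi]$ by $O(\rho q)$.

*Proof of (B.3).* Given $z$, the vector $v=a''(g)u_r(z-g)/W$ is fixed, and $\|v\|^2=O(U_r)$. Apply Lemma A.1 to the second imputer, conditionally on $z$.

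In total we used at most $m^3+m^2(m+1)+m\le3m^3$ measures. Their failure probabilities sum to at most $\delta/2$. ∎

The next two lemmas hold on the event of Lemma B.2.

**Lemma B.3 (Pilot).** *For every $r\in[m]$,*
$$\mathcal R(g)-\bar{\mathcal R}_r\le\tfrac35N(u_r)-\tfrac1{40}T_r-\tfrac18q+O(E).$$

*Proof.* The map $s\mapsto D(z,s)$ has the locally Lipschitz derivative $a''(s)(s-z)$. On $|s-z|\le\rho$, its second derivative is almost everywhere at least $(1-\rho)e^{-\rho}a''(z)\ge\frac45a''(z)$. Strong convexity and the choice of $\hat j$ give

$$
\Lambda\Big(\frac{\bar f_{\hat j}+\bar f_r}2\Big)+\frac{\pi_{\hat j}+\pi_r}8+\frac{\|\bar f_r-\bar f_{\hat j}\|_z^2}{10}\le\Lambda(\bar f_r)+\frac{\pi_r}4 .
$$

Use the choice of $\hat l$, together with $\|g-\bar f_r\|_z^2\le\frac54(\|\bar f_{\hat l}-\bar f_{\hat j}\|_z^2+\|\bar f_r-\bar f_{\hat j}\|_z^2)$, to obtain

$$\Lambda(g)-\Lambda(\bar f_r)\le\tfrac14\pi_r-\tfrac18q-\tfrac1{25}\|g-\bar f_r\|_z^2.\tag{B.4}$$

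To return to the true risk, let $F(s)=D(s,\theta)-D(\theta,s)$. By (A.1),

$$
\mathcal R(g)-\mathcal R(\bar f_r)=\Lambda(g)-\Lambda(\bar f_r)+P_n[\xi(a'(g)-a'(\bar f_r))]+P_n[F(g)-F(\bar f_r)].
$$

We have $F'(s)=a'(s)-a'(\theta)-a''(s)(s-\theta)$. For $s$ between $g$ and $\bar f_r$, (A.2) gives $|F'(s)|\le(\frac12+O(\rho))W(s-\theta)^2$, and $(s-\theta)^2\le d^2+O(\rho)|g-\bar f_r|$. Recall that $|g-\bar f_r|=u_r$ off $A_r$, while $|g-\bar f_r|d^2=O(\rho^3)$ on $A_r$. Therefore

$$P_n|F(g)-F(\bar f_r)|\le(\tfrac12+O(\rho))N(u_r)+O(\rho T_r).$$

Combining this with (B.1) and (B.4),

$$
\mathcal R(g)-\bar{\mathcal R}_r\le(\tfrac12+O(\rho))N(u_r)-\tfrac3{20}\pi_r-\tfrac1{25}\|g-\bar f_r\|_z^2-\tfrac18q+O(\rho T_r+E).
$$

The second and third terms sum to at most $-\frac3{80}T_r$, which proves the claim for small $\rho$. ∎

**Lemma B.4 (Shrinkage).** *Let $0\le r\le m$, $t\in[0,2\rho]$, $w=\max(u_r,t)$ and $h=g+w(z-g)$. Then*
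$$\mathcal R(h)-\mathcal R(g)\le-\tfrac9{10}N(w)+4\eta^2(U_r+t^2\bar W)+O(E).$$

*Proof.* Note that $z-g=d+\xi$ and $|d+\xi|\le\rho$. By (A.1) and (A.2),

$$D(h,\theta)-D(g,\theta)=D(h,g)-a''(g)\,w\,d\,(d+\xi)+O(\rho Wwd^2).$$

Also $D(h,g)\le Ww^2(d+\xi)^2\le4\rho Wwd^2+2\eta^2Ww^2$. Average over the target points, apply (B.2), and use $\|w\|^2\le2U_r+t^2\bar W$. ∎

## C. Proof of Theorem 4.1 and its corollary

### C.1. Proof of Theorem 4.1

First suppose $\rho^2<\eta\le1$, which concerns only part (a). Then $|\hat f-\theta|\le\rho+\eta\le2$, so $\mathcal R(\hat f)=O(\bar W)=O(\bar W\eta^6/\rho^{12})$, as required.

Now let $\eta\le\rho^2$ and work on the event of Lemma B.2. Write

$$t=\hat t,\qquad N_r=N((u_r-t)_+),\qquad X=t\|d\|^2,\qquad S=S_{\hat r}(t).$$

Then $S\ge S_0(t)=0$ and $N(u_r)\le N(\max(u_r,t))=N_r+X$.

With two imputers, $(z-g)(z'-g)=d^2+d\xi+(z-g)\xi'$ and $t=0$. With one, this product equals $d^2+2d\xi+\xi^2$. In both cases, (B.2) and (B.3) give

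$$S_r(t)=N_r+J_r-\tfrac1{40}U_r+O(\rho N_r+\rho U_r+E).\tag{C.1}$$

Here $J_r=0$ with two imputers, and $J_r=P_n[a''(g)(u_r-t)_+\xi^2]\ge0$ with one.

Fix $r\in[m]$. Since $S\ge S_r(t)$ and $U_r\le T_r$,

$$\tfrac34S\ge\tfrac34N_r-\tfrac3{160}T_r-O(\rho N_r+\rho T_r+E).$$

Together with Lemma B.3, this yields

$$\mathcal R(g)-\bar{\mathcal R}_r\le\tfrac34S+\tfrac35X-\tfrac1{200}T_r-\tfrac18q+O(E).$$

Add Lemma B.4 at the index $\hat r$, and drop the resulting negative multiple of $X$:

$$\mathcal R(\hat f)-\bar{\mathcal R}_r\le\Gamma-\tfrac1{200}T_r-\tfrac18q+O(E),\tag{C.2}$$

where

$$\Gamma=\tfrac34S-\tfrac9{10}N_{\hat r}+4\eta^2(U_{\hat r}+t^2\bar W).$$

It remains to bound $\Gamma$.

**Case 1: two imputers, or one imputer and $t\ge\eta^2/\rho$.** We claim that $J_{\hat r}=O(\rho U_{\hat r})$ and $\eta^2t^2\bar W=O(\rho S)$. With two imputers, both left sides vanish. With one, the first bound follows from $(u-t)_+\le u^2/t$ and the second from $S=t^3P_n[a''(z)]$. Using (C.1),

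$$
\Gamma\le\tfrac45S-\tfrac9{10}N_{\hat r}+O(\rho U_{\hat r})
\le-\tfrac1{10}N_{\hat r}-\tfrac1{50}U_{\hat r}+O(\rho N_{\hat r}+\rho U_{\hat r}+E).
$$

Hence $\Gamma\le-\frac1{200}U_{\hat r}+O(E)$. In (C.2), the term $-q/8$ absorbs the part $O(\rho q)$ of $O(E)$, so

$$\mathcal R(\hat f)-\bar{\mathcal R}_r\le-\tfrac1{200}(T_r+U_{\hat r})+O(\omega^2/\rho).\tag{C.3}$$

**Case 2: one imputer and $t<\eta^2/\rho$.** Both $S$ and $\eta^2t^2\bar W$ are $O(\bar W\eta^6/\rho^3)$. By Cauchy–Schwarz,

$$J_{\hat r}=O\big(\eta^2\sqrt{\bar WU_{\hat r}}\big)\le\tfrac1{100}U_{\hat r}+O(\bar W\eta^4).$$

Since $S\ge0$, (C.1) gives $U_{\hat r}=O(N_{\hat r}+\bar W\eta^4+E)$. Thus $4\eta^2U_{\hat r}=O(\rho N_{\hat r}+\bar W\eta^6+E)$, and $\Gamma\le O(\bar W\eta^6/\rho^3+E)$. By (C.2),

$$\mathcal R(\hat f)-\bar{\mathcal R}_r\le O(\omega^2/\rho+\bar W\eta^6/\rho^3).$$

Finally, fix $\rho$ small enough for the finitely many absorptions above. Take $r$ to be the best candidate, and use Lemma B.1 and $\omega^2=O(\Delta)$. ∎

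### C.2. Proof of Corollary 5.1

Let $r$ minimize $\mathcal R_{\mathcal Q}(f_r)$. Condition on a function $z$ with $\sup_x|z-\theta|\le\rho^2$. As $(\hat j,\hat l,\hat r)$ varies, the output ranges over at most $2m^3$ functions $h$, none of which depends on the target points. For each of them, set

$$
\varpi=\rho^2a''(z)\mathbf 1_{A_r},\qquad\psi=a''(z)(h-\bar f_r)^2+\varpi,
$$

$$
Y=D(h,\theta)-D(\bar f_r,\theta)-\tfrac25\varpi+\tfrac1{400}\psi .
$$

Since $|D(h,\theta)-D(\bar f_r,\theta)|=O(W|h-\bar f_r|)$, we have $Y=O(K)$ and $Y^2=O(K\psi)$. Bernstein's inequality and a union bound give, with probability at least $1-\delta$ and for all $h$,

$$\mathbb E_{\mathcal Q}Y-\tfrac1{400}\mathbb E_{\mathcal Q}\psi\le P_nY+O(K\log(m/\delta)/n).$$

By Lemma B.1, the left side is at least $\mathcal R_{\mathcal Q}(h)-\mathcal R_{\mathcal Q}(f_r)$. For $h=\hat f$, we have $P_n\psi\le2(T_r+U_{\hat r})$, so (C.3) gives $P_nY\le C\Delta$. Undoing the normalization replaces $K$ by $K/\gamma^2$. ∎

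## D. Proof of Theorem 4.2

We have $2\eta\le\tau$, and we may assume $\tau\le1/2$. Fix $j$, and put $s=f_j-\theta$ and $\chi_j=s\mathbf 1\{|s|\le1\}$. We claim that, pointwise,

$$\ell_\tau(f_j,z)-D(z,\theta)=(1+O(\tau))D(f_j,\theta)-W\xi\chi_j.\tag{D.1}$$

If $|f_j-z|\le\tau$, then $|s|\le3\tau/2$ and $\chi_j=s$. By (A.1), the left side of (D.1) is $D(\theta,f_j)-(a'(f_j)-a'(\theta))\xi$. Taylor's formula and (A.2) give the claim.

If $|f_j-z|>\tau$, then $|s|\ge|\xi|$. The left side of (D.1) is

$$D(f_j,\theta)+[D(\theta,z)-D(z,\theta)]-(a'(z)-a'(\theta))s.$$

It differs from $D(f_j,\theta)-W\xi\chi_j$ by

$$O\big(W(|\xi|^3+\xi^2|s|+|\xi s|\mathbf 1\{|s|>1\})\big)=O(\eta W\min\{s^2,|s|\}),$$

and (A.3) gives the claim.

The vectors $\chi_j$ are deterministic, and $\|\chi_j\|^2\le3\mathcal R(f_j)$ by (A.3). By Lemma A.1, with probability at least $1-\delta$, every $j$ satisfies

$$|\langle\xi,\chi_j\rangle|\le\omega\|\chi_j\|\le\tau\mathcal R(f_j)+\omega^2/\tau.$$

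Average (D.1) and compare $\check j$ with the best index:

$$(1-O(\tau))\mathcal R(f_{\check j})\le(1+O(\tau))\mathcal R_*+2\omega^2/\tau.$$

The theorem follows for $\tau=2c\epsilon$ with $c$ small. ∎

## E. Proof of Theorem 4.3

We use two standard facts. Clipping a predictor to an interval that contains the values of $f^*$ cannot increase its risk. Also, independent centered coordinates with $\psi_1$ norms at most $s$ form a vector with $\psi_1$ norm $O(s)$.

**Part (a).** Let $v_1,\dots,v_m$ be indicators of disjoint blocks of size $\lfloor n/m\rfloor$, scaled to unit Euclidean norm. Set $f_j=1+tv_j$, and let hypothesis $j$ be $f^*=f_j$, so that $\mathcal R_*=0$. For large $n$, all these functions take values in $[1,2]$. By clipping and strong convexity, the events

$$G_j=\{P_nD(\hat f,f_j)<ct^2/n\}$$

are disjoint for small $c$. It suffices to treat the larger of the two terms of $\Delta$.

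For the bias term, let $z=z'\equiv1$ and let $t$ be a small multiple of $b$. The output has the same law under every hypothesis, so some $G_j$ has probability at most $1/2$.

For the noise term, we use a packing argument as in Hardt & Talwar (2010). Give each imputer the error $s\sum_l\lambda_lv_l$, where all the $\lambda_l$ are independent standard Laplace variables and $s$ is a small multiple of $\sigma$. Assumption 4.1 holds for large $n$. Likelihood ratios between hypotheses are at most $e^{4t/s}$. If $\mathbb P_j(G_j)\ge1-\delta$ for all $j$, then

$$\delta\ge\sum_{j\ge2}\mathbb P_1(G_j)\ge(m-1)(1-\delta)e^{-4t/s}\ge\tfrac38me^{-4t/s}.$$

This fails for $t=\frac s8\log(m/\delta)$, because $m/\delta\ge8$.

**Part (b).** Let $\zeta=(\zeta_1,-\zeta_1,\dots,\zeta_{n/2},-\zeta_{n/2})$, with independent uniform signs $\zeta_i$. Consider two kinds of instance.

- Under $H_0$, $f^*\equiv1$ and $z=1+\eta\zeta$.
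- Under $H_\zeta$, the sign vector is fixed and $z=f^*=1+\eta\zeta$.

Given $\zeta$, the rule has the same input under both. Write $\mathcal R_0$ and $\mathcal R_\zeta$ for the two risks. Define $t_1$ by

$$a'(t_1)=\tfrac12\big(a'(1+\eta)+a'(1-\eta)\big).$$

Since $a'''(1)\ne0$, we have $|t_1-1|\asymp\eta^2$. Take the constant candidates $1$ and $t_1$. Then $\mathcal R_0(1)=0$ and $\mathcal R_\zeta(1)-\mathcal R_\zeta(t_1)=D(1,t_1)\asymp\eta^4$.

For any output $h$, (A.1) and (A.3) give

$$\mathcal R_\zeta(h)\ge\mathcal R_\zeta(1)-C\eta P_n|h-1|\ge\mathcal R_\zeta(1)-C'\eta\big(\sqrt{\mathcal R_0(h)}+\mathcal R_0(h)\big).$$

For small $c$, every $h$ therefore satisfies $\mathcal R_0(h)\ge c\eta^6$ or $\mathcal R_\zeta(h)\ge\mathcal R_\zeta(t_1)+c\eta^4$. Either the first alternative has probability at least $1/2$ under $H_0$, or the second has probability at least $1/2$ under some $H_\zeta$.

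**Part (c).** Under $H_0$, the plug-in rule minimizes $\mathcal R_\zeta$. It therefore always returns $t_1$, whose risk is $D(t_1,1)\asymp\eta^4$.

For a general selector, keep the same hypotheses but use the constant candidates $s$ and $s+\eta$, where

$$\frac{a(s+\eta)-a(s)}\eta=\frac{a'(1)+a'(t_1)}2.$$

Such an $s$ exists by continuity, and $|s-1|=O(\eta)$ by the mean value theorem. Hence $\mathcal R_*=O(\eta^2)$ under all the hypotheses. The risk difference between the candidates is $\pm\frac\eta2(a'(t_1)-a'(1))$, with opposite signs under $H_0$ and $H_\zeta$. Under one of these hypotheses, the selector errs with probability at least $1/2$. It then loses order $\eta^3$, which is at least $c\eta\mathcal R_*+c\eta^3$.

**Part (d).** We match moments, as in Lepski et al. (1999). Since $a''''(0)\ne0$, there are equally spaced points $s_0,\dots,s_3\in[0,1]$ on which $a'$ has a nonzero third difference. The laws

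$$\nu_0=\tfrac14\delta_{s_0}+\tfrac34\delta_{s_2},\qquad\nu_1=\tfrac34\delta_{s_1}+\tfrac14\delta_{s_3}$$

share their first two moments. The constant candidates $h_0,h_1$ defined by $a'(h_\iota)=\int a'\,d\nu_\iota$ are distinct.

Draw the coordinates $\theta_i$ independently from $\nu_\iota$. Given $\theta$, let all $z_i,z_i'\in\{-M,M\}$ be independent with mean $\theta_i$. Then $b=0$ and $\sigma,\eta=O(M)$. The law of $(z,z')$ depends only on the first two moments of $\nu_\iota$, so it is the same for $\iota=0,1$. The posterior density of $\theta_i$ with respect to its prior is $1+O(1/M)$.

After clipping $\hat f$ to $[0,1]$, we obtain

$$\mathbb E_\iota[\mathcal R(\hat f)-\mathcal R(h_\iota)]=\mathbb E\,P_nD(\hat f,h_\iota)+O(1/M).$$

The sum of the right sides over $\iota$ is at least $c(h_0-h_1)^2-O(1/M)$. Take $M$ to be a large constant. Then, for some $\iota$ and some fixed $\theta$, the variable $\mathcal R(\hat f)-\mathcal R(h_\iota)$ has mean at least a positive constant. It is also bounded by a constant, so it exceeds some $c>0$ with probability at least $c$. Since $\mathcal R_*\le\mathcal R(h_\iota)$, the claim follows. ∎
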